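# The Minimax Cost of Monte Carlo Planning in Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls are needed to approximate the optimal value of a state, or to find an $\varepsilon$-optimal action, in a Markov decision process with $K$ actions, horizon $H$ and an arbitrary state space. The Monte Carlo rate $\varepsilon^{-2}$ has been obtained under conditions that make near-ties between actions rare. Without them, the upper and lower bounds did not meet, even for $H=2$. We show that, for small $\varepsilon$, the minimax number of calls is

$$\frac{K^H}{\varepsilon^2}\left(\frac{\log(1/\varepsilon)}{H}\right)^{H-1}$$

up to a factor $e^{O(H)}$. Our algorithm, Lazy-LCB, treats actions as self-learning experts. It trains them optimistically, changes the deployed expert only on strong evidence, and estimates the optimal value from the deployed expert's realized losses. For discounted problems, we prove that the exponent of $1/\varepsilon$ exceeds $2$ for every discount factor $\gamma>0$, and that it is $2+\Theta(K\gamma^2)$ when $\gamma$ is small.

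## 1 Introduction

Suppose a controller must pick its next action and knows the system only through a simulator. The state space is so large that no state is ever sampled twice. Evaluating a fixed policy to accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ trajectories, whatever the number of states. Evaluating the *optimal* policy is harder, because every sampled state poses a new decision problem that must itself be solved by simulation. Pricing options with early exercise and measuring the value of information have the same nested structure.

Sparse sampling [2] solves every inner problem to full accuracy, at a cost of about $\varepsilon^{-2H}$. Multilevel methods reach $\varepsilon^{-2}$ when near-ties are rare [10, 11]. In general, their standard analysis loses a factor $\log^2(1/\varepsilon)$ per nesting. To our knowledge, it was open whether any loss is necessary and what the optimal rate is.

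We answer these questions with an idea of Latypov, Suvorikova, Kroshnin, Gasnikov and Dorn [1], who manage a pool of learners under a training budget. They assess a learner's optimum through its realized losses and known learning rate. They also use two separate standards: an optimistic one for deciding whom to train, and a cautious one for deciding whom to deploy. In planning, this separation allows the deployed action to improve at every scale of accuracy while changing very rarely. Our contributions are the following.

- **A nearly unbiased estimator of a minimum (Lazy-LCB).** Given unbiased unit-variance samplers for $K$ numbers, it estimates their minimum with bias $\varepsilon$ and unit variance from $O(K\log(K/\varepsilon))$ samples on average. It can be applied recursively.
- **The minimax rate of planning.** For fixed $K$ and $H$, the complexity is $\Theta(\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$. The dependence on $K$ is also tight, and the dependence on $H$ is tight up to $e^{O(H)}$.
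- **Optimal stopping.** The same rate holds for stopping problems. An $O(\varepsilon^{-2})$ guarantee for them therefore requires an additional assumption.
- **Extension to discounted problems.** No positive discount factor permits the rate $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. For small $\gamma$ we determine the excess exponent up to a constant factor.

### 1.1 Related works

**Self-learning experts.** The M-LCB algorithm of [1] allocates updates by lower confidence bounds and deploys by upper confidence bounds. Its objective is cumulative regret, and it does not address planning. When experts are tied, its deployed expert may keep changing. Changes create variance in our estimator, so we apply caution to the act of replacing an expert.

**Planning with a simulator.** Random-tree methods go back to [2, 3], and [2] also proves a lower bound exponential in the horizon. Bandit rules were placed at the nodes of the tree in [4, 5]. For discounted open-loop planning, the optimal exponent is $\max\{2,\log K/\log(1/\gamma)\}$ [6]. TrailBlazer [7] handles closed-loop planning with infinitely many successors, with an instance-dependent exponent. A polynomial worst-case bound follows from [14].

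**Nested expectations.** Multilevel Monte Carlo [8] and its randomized form [9] give $O(\varepsilon^{-2})$ for the value of information [10] and for optimal stopping [11], under margin conditions. For Lipschitz nonlinearities, which include the minimum, Syed and Wang [12] obtain $O(\varepsilon^{-2-\delta})$ for every $\delta>0$. Truncating the levels makes the overhead polylogarithmic; see also [13].

**Tools taken from elsewhere.** Telescoping over increasingly accurate policies appears in [15], and adaptive inner sampling in [16, 17]. Our challenge rule is the stay-ahead random walk used in [18]. The elimination and halving steps come from [19], and random termination from [9]. The lower bound uses moment matching [20] and maximal coupling [21]. The new ingredients are the control of deployment changes and a reduction that multiplies lower bounds across stages.

*Table 1. Dependence on $\varepsilon$ for fixed $K$ and $H$.*

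| Method | Needs a margin | Simulator calls |
|---|---|---|
| Sparse sampling [2] | no | $\tilde O(\varepsilon^{-2H})$ |
| Multilevel, single nesting or stopping [10, 11] | yes | $O(\varepsilon^{-2})$ |
| Recursive randomized multilevel [12] | no | $O(\varepsilon^{-2-\delta})$ |
| Truncated multilevel [8], applied at each stage | no | $O(\varepsilon^{-2}\log^{2H-2}(1/\varepsilon))$ |
| **Lazy-LCB and the matching lower bound** | no | $\Theta(\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$ |

## 2 Problem Setup

Section 2.1 describes the simulator and Section 2.2 the complexity measure. Section 2.3 recasts actions as experts, and Section 2.4 gives examples. Throughout, $K\ge2$. The letters $c,C$ denote positive absolute constants that may change between displays.

### 2.1 Planning protocol

Each state has a *height*, the number of decisions that remain. The root $s_0$ has height $H$. Taking action $k\in[K]$ at a state $s$ of height $h\ge1$ produces a random loss $\ell$ and a random state $s'$ of height $h-1$. The optimal values are $V=0$ at height $0$, and otherwise

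$$Q(s,k)=\mathbb E[\ell+V(s')\mid s,k],\qquad V(s)=\min_k Q(s,k).$$

> **Protocol: planning with a simulator.** Repeat the following until stopping.
> 1. Choose the root or a previously returned state $s$, and an action $k$.
> 2. Receive a fresh sample $(\ell,s')$ for the pair $(s,k)$.

**Assumption 1 (Bounded losses).** Losses are nonnegative and sum to at most $1$ along every trajectory.

Per-step losses in $[0,1]$ reduce to this case after division by $H$. The state space is an arbitrary measurable space.

### 2.2 Sample complexity

Let $N_H(\varepsilon)$ be the smallest budget of calls with which some planner returns, on every instance and with probability at least $3/4$, a number $\hat V$ and an action $\hat k$ satisfying

$$|\hat V-V(s_0)|\le\varepsilon,\qquad Q(s_0,\hat k)\le V(s_0)+\varepsilon. \tag{1}$$

### 2.3 Actions as self-learning experts

An action's value is reached only as the decisions below it are learned. We record what each level of learning costs.

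**Definition 1 (Expert).** An *expert* with value $\mu$ and cost profile $1\le w_0\le w_1\le\cdots$ offers a sampling routine for each *index* $j\ge0$. Its draws $X$ at index $j$ are identically distributed and independent of the past. They satisfy

$$|\mathbb EX-\mu|\le2^{-j},\qquad \operatorname{Var}X\le1,$$

and each uses at most $w_j$ simulator calls in expectation.

We call these draws the expert's realized losses. The profile takes the place of the known regret envelope in [1].

### 2.4 Examples

An action at height $1$ is an expert with $w_j=1$, since one call gives an unbiased sample of its value. Experts for greater heights are built in Section 5.

In *optimal stopping* with $H$ decision dates, one action ends the process at a known loss and the other lets it continue. The *value of information* involves $\mathbb E\min_k\mathbb E[Y_k\mid X]$, which is an action value at height $2$.

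## 3 The Lazy-LCB algorithm

The algorithm receives $K$ experts with values $\mu_1,\dots,\mu_K$ and a final level $L$. It outputs one estimate of $\mu^\star=\min_k\mu_k$. For $0\le j\le L$, set

$$\Delta_j=2^{-j},\qquad m_j=2\big(L-j+\lceil\log_2K\rceil\big)+3 .$$

A *batch* at level $j$ is the average of $512\cdot4^j$ fresh draws at index $j+5$. The algorithm keeps a set $S$ of surviving experts and a deployed expert $a\in S$.

**Definition 2 (LCB, UCB and audit).** An *audit* at level $j$ computes the median $\hat\mu_k$ of $m_j$ batches for each $k\in S$. It sets

$$\mathrm{LCB}_k=\hat\mu_k-\Delta_j,\qquad \mathrm{UCB}_k=\hat\mu_k+\Delta_j,$$

and replaces $S$ by $\{k\in S:\mathrm{LCB}_k\le\min_{k'\in S}\mathrm{UCB}_{k'}\}$.

**Definition 3 (Challenge).** A *vote* for $k$ at level $j$ takes one batch from $a$ and one from $k$. It is positive if the first exceeds the second by more than $6\Delta_j$, and negative otherwise. A *challenge* by $k$ takes votes one at a time. It fails as soon as a vote leaves the positive votes without a strict majority. It succeeds if it survives $m_j$ votes.

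Training is optimistic: every survivor gets a cheap trial at every level, and keeps its budget while it looks better than $a$. Deployment is cautious: $a$ is replaced only after a successful challenge and an audit.

**Algorithm 1: Lazy-LCB$(L)$**

1. Set $S=[K]$ and audit at level $0$. Draw $a$ uniformly from $S$.
2. Let $Z$ be one draw of $a$ at index $L$. Set $q=1$.
3. For $j=1,\dots,L$:
   - Set $p=1/3$ if level $j-1$ had an audit, and $p=1/4$ otherwise.
   - With probability $1-p$, return $Z$. Otherwise set $q\leftarrow pq$.
   - Let each $k\in S\setminus\{a\}$ challenge at level $j$.
   - If some challenge succeeds, audit at level $j$ and draw $a'$ uniformly from the new $S$. Let $Y$ be the average of $4^j$ draws of $a'$ minus the average of $4^j$ draws of $a$, all fresh and at index $L$. Set $Z\leftarrow Z+Y/q$ and $a\leftarrow a'$.
4. Return $Z$.

In the standard multilevel estimator, each of the $L$ levels can add a constant to both cost and variance. Here a level adds variance only when it holds an audit. Ties, the worst case for the standard estimator, rarely trigger one.

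## 4 Complexity bounds

The basic fact is that a pool of experts can be turned into a single expert for its minimum.

**Lemma 1 (Composition).** Given $K$ experts with profile $w$, averaging a constant number of runs of Lazy-LCB$(L+4)$ gives an index-$L$ sampling routine for $\mu^\star$. It uses only indices at most $L+9$, and its expected cost is at most

$$CK\Big(\sum_{j=0}^{L+9}w_j+w_{L+9}\log_2K\Big).$$

Applying the lemma at every stage gives the upper bound.

**Theorem 1 (Upper bound).** For all $H\ge1$ and $\varepsilon\in(0,1)$,

$$N_H(\varepsilon)\le\frac{(CK)^H}{\varepsilon^2}\left(\log K+\frac{\log(1/\varepsilon)}H\right)^{H-1}.$$

Each of the $H-1$ factors of $\log(1/\varepsilon)$ is necessary.

**Theorem 2 (Lower bound).** For all $H\ge1$ and $\varepsilon\le600^{-H}$,

$$N_H(\varepsilon)\ge\frac{(cK)^H}{\varepsilon^2}\left(\frac{\log(1/\varepsilon)}H\right)^{H-1}.$$

This holds for either requirement in (1) alone. It holds even if the planner knows the transition kernel and may query any state.

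*Proof.* See Appendix A.

**Proof idea.** We encode an action's value in rare near-ties among its successors. A successor hides at most one near-tie, at an unknown action and an unknown scale among $\Lambda$ candidates. We show that about $K\Lambda$ observations at one stage can be simulated from one observation at the stage above. The stages use disjoint ranges of scales, so $\Lambda\approx\log(1/\varepsilon)/H$ and the factors multiply.

**Corollary 1 (Optimal stopping).** For fixed $H$, the minimax cost of estimating the value of a stopping problem with $H$ decision dates is $\Theta(\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$ as $\varepsilon\to0$.

### 4.1 A connection to discounted planning

Now let the horizon be infinite, with $\ell\in[0,1]$ and $Q(s,k)=\mathbb E[\ell+\gamma V(s')\mid s,k]$. Define $N_\gamma(\varepsilon)$ through (1).

**Theorem 3 (Discounted problems).** For every $\gamma\in(0,1)$ and $\varepsilon\le1/10$,

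$$N_\gamma(\varepsilon)\ge cK\varepsilon^{-2-\nu},\qquad \nu=c\left(\frac1{K\gamma^2}+\log\frac2\gamma\right)^{-1}.$$

If $\gamma^2K\log K$ is below a small absolute constant, then

$$cK\varepsilon^{-2-cK\gamma^2}\le N_\gamma(\varepsilon)\le CK\varepsilon^{-2-CK\gamma^2}.$$

### 4.2 Comparison with existing results

Theorems 1 and 2 agree up to $e^{O(H)}$ whenever $\varepsilon\le(600K)^{-H}$. Relative to Table 1, the upper bound halves the power of the logarithm. The lower bound shows that the margin conditions of [10, 11] cannot simply be dropped, and that $\delta=0$ is unattainable uniformly over the Lipschitz class of [12]. For $K\gamma^2\le1$, open-loop planning has exponent $2$ [6], so Theorem 3 separates it polynomially from closed-loop planning.

## 5 Proofs

**Organization.** We first analyze audits and challenges. We then prove Lemma 1, treat the root, and derive the upper bounds. All lower bounds are proved in Appendix A.

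Write $\mu(S)=\min_{k\in S}\mu_k$, and call $g=\mu_a-\mu(S)$ the *gap*. Put $\eta_j=K5^{-m_j}$. Then $\eta_j\le25^{j-L}/125$ and $\sum_j\eta_j\le1/120$.

**Lemma 2 (Audits and challenges).** The following hold at level $j$, conditionally on the past.

(a) In an audit, let $\xi=\max_{k\in S}|\hat\mu_k-\mu_k|/\Delta_j$. Every survivor has value at most $\mu(S)+(2+2\xi)\Delta_j$, where $S$ is the set before the audit. If $\xi\le1$, a best member of $S$ survives. Moreover,

$$\mathbb P(\xi>1)\le\eta_j,\qquad \mathbb E[\xi\mathbf 1_{\xi>1}]\le\tfrac32\eta_j,\qquad \mathbb E\xi^2\le2.$$

(b) If $g\le4\Delta_j$, each challenge takes at most $5/4$ votes in expectation, and some challenge succeeds with probability at most $\eta_j$.

(c) If $g>8\Delta_j$, some challenge succeeds with probability at least $7/8$.

*Proof.* A batch has mean squared error at most $\Delta_j^2(1/512+1/1024)\le\Delta_j^2/256$. Its error therefore exceeds $t\Delta_j$ with probability at most $1/(256t^2)$.

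For (a), the median can have such an error only if half of the batches do. Hence, for $t\ge1$,

$$\mathbb P(\xi>t)\le K2^{m_j}(256t^2)^{-m_j/2}\le\eta_jt^{-3}.$$

This gives the first bound, and integration gives the other two. If $b$ is a best member of $S$, every survivor satisfies $\hat\mu_k\le\hat\mu_b+2\Delta_j$, which bounds its value. If $\xi\le1$, then $\mathrm{LCB}_b\le\mu_b\le\mu_k\le\mathrm{UCB}_k$ for all $k\in S$.

For (b), a positive vote requires one of its two batches to err by more than $\Delta_j$. This has probability at most $1/128$. A challenge thus survives $r$ votes with probability at most $2^r128^{-r/2}\le5^{-r}$. Both claims follow.

For (c), each vote for $b$ is negative with probability at most $1/128$. Failure at vote $r$ requires at least $r/2$ negative votes. So $b$ fails with probability at most $1/128+\sum_{r\ge2}5^{-r}<1/8$. ∎

*Proof of Lemma 1.* We analyze Lazy-LCB$(L)$. Let the *full run* be the execution with random termination ignored. Given the full run, the actual run reaches level $j$ with probability

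$$q_j=4^{-j}(4/3)^i, \tag{2}$$

where $i$ is the number of audits before level $j$.

Let $0=t_1<t_2<\cdots$ be the audit levels of the full run. *Epoch $i$* consists of the levels $j\le L$ with $t_i<j\le t_{i+1}$. We put $t_{i+1}=L+1$ if there is no further audit. Let $S_i,a_i,g_i$ be the surviving set, deployed expert and gap at the start of the epoch. Epochs that do not occur contribute zero below.

Suppose $g_i>0$, and let $j_i$ be the first integer $j>t_i$ with $g_i>8\Delta_j$. Then $2^{j_i}g_i\le\max\{16,2^{t_i+1}g_i\}$. Given the start of the epoch, Lemma 2(c) yields

$$\mathbb P(t_{i+1}\ge j_i+r)\le8^{-r},\qquad r\ge0. \tag{3}$$

The conditional mean of $4^{t_{i+1}}$ is therefore at most $2\cdot4^{j_i}$. Also $2^{t_i}g_i\le2+2\xi$, where $\xi$ belongs to the audit that opened the epoch. Consequently,

$$\mathbb E\big[4^{t_{i+1}}g_i^2\big]\le C\quad\text{for every }i. \tag{4}$$

**Bias.** Let $\tilde\mu_k$ be the mean of expert $k$ at index $L$. The weights $1/q_j$ cancel the probabilities (2), and the conditional means of the corrections telescope. Hence $\mathbb EZ=\mathbb E\tilde\mu_a$, where $a$ is the last expert deployed in the full run.

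Let $g^{(j)}$ be the gap after level $j$. An audit leaves an expected gap of at most $(2+2\sqrt2)\Delta_j<5\Delta_j$. Without an audit the gap is unchanged. If the gap exceeds $8\Delta_j$, this happens with probability at most $1/8$. Thus

$$\mathbb Eg^{(0)}\le5,\qquad \mathbb Eg^{(j)}\le8\Delta_j+\tfrac18\mathbb Eg^{(j-1)},$$

and induction gives $\mathbb Eg^{(L)}\le11\Delta_L$.

An audit raises $\mu(S)$ by at most $4\xi\Delta_j\mathbf 1_{\xi>1}$. The total expected increase is at most $\sum_j6\eta_j\Delta_j\le\Delta_L$. Adding the bound $|\tilde\mu_a-\mu_a|\le\Delta_L$, we get

$$|\mathbb EZ-\mu^\star|\le13\cdot2^{-L}. \tag{5}$$

**Variance.** Write $Z=X+\sum_{i\ge1}Z_i$. Here $X$ is the initial draw and $Z_i$ is the correction added at the end of epoch $i$, if any. Lemma 2(a) at level $0$ gives $\mathbb E(X-\mu^\star)^2\le C$.

Suppose epoch $i$ ends with an audit at level $j\le L$, with error $\xi$. Then

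$$|\tilde\mu_{a_{i+1}}-\tilde\mu_{a_i}|\le g_i+(2+2\xi)\Delta_j+2\Delta_L.$$

Given everything before its draws, the difference $Y_i$ therefore satisfies

$$4^j\,\mathbb EY_i^2\le2+(2^jg_i+4+2\xi)^2.$$

By (2), (4) and $\mathbb E\xi^2\le2$,

$$\mathbb EZ_i^2=(3/4)^i\,\mathbb E\big[4^{t_{i+1}}Y_i^2\mathbf 1_{t_{i+1}\le L}\big]\le C(3/4)^i.$$

Minkowski's inequality now gives

$$\|Z-\mu^\star\|_2\le C+C\sum_{i\ge1}(3/4)^{i/2}\le C. \tag{6}$$

**Cost.** Put $\bar w=\sum_{j\le L+5}w_j+w_{L+5}\log_2K$. Since $w$ is nondecreasing, $m_jw_{j+5}\le5\bar w$ for all $j\le L$. In particular, level $0$ costs at most $CK\bar w$.

The expected cost of the actual run equals that of the full run with level $j$ weighted by $q_j$. Each batch is fresh, and the decision to take it depends only on the past. So a batch at level $j$ in epoch $i$ has weighted conditional expected cost at most $512(4/3)^iw_{j+5}$.

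Condition on the start of epoch $i$, and split its work into three parts.

- At levels with $g_i\le4\Delta_j$, Lemma 2(b) allows at most $\frac52|S_i|$ challenge batches per level in expectation.
- Every other level has $j\ge j_i-1$. By (3), the epoch contains at most three such levels in expectation. Each uses at most $2m_j|S_i|$ challenge batches.
- The closing audit uses $m_j|S_i|$ batches, and the correction uses $2\cdot4^j$ draws at index $L$.

The weighted expected cost of the epoch is thus at most $C(4/3)^i|S_i|\bar w$.

It remains to show that $|S_i|$ shrinks quickly. Suppose the closing audit has $g_i>4\Delta_j$ and $\xi\le1$. Then every survivor has value at most $\mu(S_i)+4\Delta_j<\mu_{a_i}$. Since $a_i$ is uniform in $S_i$, the expected number of members strictly better than $a_i$ is at most $|S_i|/2$. By Lemma 2, the epoch closes with any other kind of audit with probability at most $2\sum_j\eta_j\le1/60$. Hence

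$$\mathbb E|S_{i+1}|\le0.52\,\mathbb E|S_i|.$$

Since $0.52\cdot4/3<1$, the total expected cost is at most $CK\bar w$.

Finally, replace $L$ by $L+4$. By (5) the bias is at most $2^{-L}$. By (6), averaging a constant number of runs reduces the variance to at most $1$. ∎

The root needs one accurate answer and no control of bias, so it costs no further logarithm.

**Lemma 3 (The root).** Suppose the root actions are experts with profile $w$, and let $L=\lceil\log_2(8/\varepsilon)\rceil$. Then (1) can be achieved with probability $3/4$ using at most $CK\varepsilon^{-2}w_L$ calls.

*Proof.* Use index $L$ throughout, so the means $\tilde\mu_k$ are within $\varepsilon/8$ of the action values. In round $r=0,1,\dots$, there remain $n_r=\lceil K/2^r\rceil$ experts. Sample each $\lceil m(3/2)^r\rceil$ times and keep the $\lceil n_r/2\rceil$ with the lowest averages. When one remains, call it $\hat k$ and let $\hat V$ be the average of $m$ fresh draws from it. This takes $O(Km)$ draws.

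Let $\zeta_k$ be the sampling errors in round $r$, and let $b$ minimize $\tilde\mu_k$ among the participants. If $b$ is dropped, every retained $k$ satisfies $\tilde\mu_k-\tilde\mu_b\le|\zeta_k|+|\zeta_b|$. Averaging over the retained experts, the best mean rises by at most

$$|\zeta_b|+\frac2{n_r}\sum_k|\zeta_k|.$$

This has expectation at most $3(2/3)^{r/2}/\sqrt m$. Summing over rounds gives $\mathbb E[\tilde\mu_{\hat k}-\min_k\tilde\mu_k]\le17/\sqrt m$.

Take $m=\lceil C/\varepsilon^2\rceil$. By Markov's inequality, this excess and $|\hat V-\tilde\mu_{\hat k}|$ are both at most $\varepsilon/4$ with probability at least $0.9$, and then (1) holds. Aborting at ten times the bound on the expected cost adds failure probability at most $0.1$. ∎

*Proof of Theorem 1.* Let $\kappa=9+\lceil\log_2K\rceil$. We show that every action at height $h$ is an expert with profile

$$w^{(h)}_L=(C_0K)^{h-1}\binom{L+(h-1)(\kappa+1)}{h-1},$$

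for an absolute constant $C_0$. This holds for $h=1$.

For an action at height $h+1$, sample $(\ell,s')$. Use Lemma 1 to draw $X$ at index $L$ for $V(s')$, and form $\ell+X$. Its bias is at most $2^{-L}$. Given $(\ell,s')$, its mean lies in $[-1,3]$ and its variance is at most $1$. Its total variance is thus at most $5$, so we average five copies. By Lemma 1 and monotonicity of the profile, the cost is at most

$$C_0K\sum_{j=0}^{L+\kappa}w^{(h)}_j\le w^{(h+1)}_L,$$

where we used $\sum_{u\le n}\binom u{h-1}=\binom{n+1}h$.

Apply Lemma 3 with $w^{(H)}$. The inequality $\binom nd\le(en/d)^d$ gives the stated bound. ∎

*Proof of the upper bound in Theorem 3.* Let $d=\lfloor\log_2(1/\gamma)\rfloor$. The smallness assumption ensures $d\ge10$ and $V\in[0,2]$. We construct experts for all state–action pairs by induction on the index $j$.

For $j<d$, return the immediate loss. Its bias is at most $2\gamma\le2^{-j}$.

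For $j\ge d$, sample $(\ell,s')$ and an independent $I\sim\mathrm{Bernoulli}(\gamma^2)$. Return $\ell+IX/\gamma$, where $X$ is an index-$(j-d)$ draw for $V(s')$, computed only if $I=1$. By Lemma 1, this uses only indices at most $j-1$. The bias is at most $\gamma2^{d-j}\le2^{-j}$. Since $\mathbb EX^2\le10$, the second moment is at most $22$, so we average $22$ copies.

The resulting cost is at most

$$22+\beta\Big(\sum_{u<j}w_u+w_{j-1}\log_2K\Big),\qquad\beta=CK\gamma^2.$$

We may assume $\beta\log_2K\le1/4$. With $w_u=44(1+4\beta)^u$, this expression is at most $22+22(1+4\beta)^j\le w_j$, which completes the induction. Lemma 3 gives $N_\gamma(\varepsilon)\le CK\varepsilon^{-2-6\beta}$. ∎

## 6 Limitations and Future Work

The finite-horizon bounds differ by $e^{O(H)}$, and we prove that they match only for $\varepsilon\le(600K)^{-H}$. The constants have not been optimized, and we report no experiments.

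For discounted problems, the separation from the Monte Carlo rate holds for every $\gamma$, but the matching upper bound requires $\gamma^2K\log K$ to be small. The exact exponent remains open.

Our results are minimax statements, and the hard instances depend on $\varepsilon$. An instance-dependent theory would have to describe how near-ties are distributed over scales and stages.

## Appendix A. Lower Bounds

We derive the lower bounds from one statement.

**Proposition 1.** There is an absolute constant $C_2$ with the following property. Let $H,\Lambda\ge1$ be integers, and suppose

$$\theta_0:=5\cdot24^{H-1}\varepsilon\le2^{-(H-1)\Lambda-1}.$$

Any planner that meets either requirement in (1) with probability $3/4$ on every instance needs a budget

$$N\ge\frac K{625\,\varepsilon^2}\left(\frac{K\Lambda}{C_2}\right)^{H-1}.$$

### A.1 Construction of the nested instance

A *$\theta$-coin* produces independent signs with mean $\theta$. For a scale $\Delta\in\{1/2,1/4,\dots\}$, define

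$$\pi_-^\Delta=\tfrac12\delta_{-\Delta}+\tfrac12\delta_\Delta,\qquad \pi_+^\Delta=\tfrac18\delta_{-2\Delta}+\tfrac34\delta_0+\tfrac18\delta_{2\Delta}.$$

These laws have the same moments up to order three, but different mean absolute values. Height $h$ uses the scales

$$\mathcal D_h=\{2^{-j}:(h-1)\Lambda<j\le h\Lambda\}.$$

The states form a known finite tree. Each state–action pair above height $1$ has zero loss and $n$ equally likely successors. Every pair carries a hidden parameter in $[-1,1]$. At height $1$, a pair with parameter $\theta$ returns the loss $(1+x)/2$, where $x$ is a flip of a $\theta$-coin.

Parameters are generated from the root downward. Given a pair with parameter $\theta$, each of its successors, of height $h$, is treated independently.

- With probability $1/2$, its label is *null* and all $K$ of its parameters are zero.
- Otherwise, its label $(k,\Delta)$ is uniform on $[K]\times\mathcal D_h$. Its *type* $B\in\{-,+\}$ is the majority of $2\Delta^{-2}+1$ flips of a $\theta$-coin. Action $k$ gets a parameter drawn from $\pi_B^\Delta$, and the other actions get zero.

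In the *null game*, all root parameters are zero. In *perturbed game $k$*, root action $k$ has parameter $-\theta_0$ and the others have zero.

### A.2 Step 1: The values

Let $f_\Delta(\theta)$ be the mean of the majority above, and put $r=\Delta^{-2}$. Differentiating the binomial tail gives

$$f_\Delta'(\theta)=(2r+1)\binom{2r}r4^{-r}(1-\theta^2)^r.$$

So $f_\Delta$ is odd, increasing, and concave on $[0,1]$. Since $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$, we have $f_\Delta'(\theta)\ge\sqrt r\,(1-r\theta^2)$. Therefore

$$f_\Delta(\theta)\ge\frac{2\theta}{3\Delta}\qquad(0\le\theta\le\Delta). \tag{7}$$

Define *ideal* action values by replacing each average over $n$ successors with the expectation over their parameters. We claim that the ideal value at height $h$ is $v_h+\psi_h(\theta)$, where $v_h$ is a constant and $\psi_h$ is odd, increasing, and concave on $[0,1]$.

This holds for $h=1$, with $v_1=1/2$ and $\psi_1(\theta)=\theta/2$. Assume it for $h$. A labeled successor has one action with a symmetric random parameter $u$, and at least one with parameter zero. Its expected ideal value is $v_h-\frac12\mathbb E|\psi_h(u)|$. Averaging over labels and types gives

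$$\psi_{h+1}(\theta)=\frac1{8\Lambda}\sum_{\Delta\in\mathcal D_h}\Big(\psi_h(\Delta)-\tfrac14\psi_h(2\Delta)\Big)f_\Delta(\theta).$$

By concavity, each bracket is at least $\psi_h(\Delta)/2>0$. This proves the claim. Induction with (7) also yields

$$\psi_h(\theta)\ge\tfrac12\,24^{-(h-1)}\theta\qquad\big(0\le\theta\le2^{-(h-1)\Lambda}\big).$$

In particular, $\psi_H(\theta_0)\ge5\varepsilon/2$.

Let $e_h$ be the supremum, over parameters, of the expected absolute difference between true and ideal action values at height $h$. Then $e_1=0$ and $e_{h+1}\le Ke_h+n^{-1/2}$. Fix $n$ so large that, in every game, all root action values are within $\varepsilon/5$ of their ideal values with probability at least $0.95$.

### A.3 Step 2: Few scales can be examined at once

Let $\mathbb E_\circ$ refer to fair signs $x_1,x_2,\dots$. For a coin whose mean is drawn from $\pi_\pm^\Delta$, the first $t$ flips have density

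$$M_t^\pm=\int\prod_{i\le t}(1+ux_i)\,d\pi_\pm^\Delta(u)$$

with respect to fair flips. Both densities are martingales. For a bounded stopping time $\tau$, let

$$\mathrm{TV}_\Delta(\tau)=1-\mathbb E_\circ\min\{M_\tau^+,M_\tau^-\}=\mathbb E_\circ(M_\tau^+-M_\tau^-)_+ .$$

**Lemma 4.** The sum over all dyadic scales satisfies $\sum_\Delta\Delta^{-2}\,\mathrm{TV}_\Delta(\tau)\le C\,\mathbb E_\circ\tau$.

*Proof.* Either $\tau\equiv0$ and the claim is trivial, or $\tau\ge1$. In the latter case, the scales $1/2$ and $1/4$ contribute at most $20\,\mathbb E_\circ\tau$. Consider $\Delta\le1/8$.

Put $W_t=\sum_{i\le t}x_i$ and $\rho_t=t+\max_{i\le t}W_i^2$. Then $\rho_1=2$ and $\rho_{t+1}\le3\rho_t$ for $t\ge1$. Let $\sigma$ be the first time that $48\Delta^2\rho_t\ge1$. For $1\le t\le\sigma$ we have $\rho_t\le\Delta^{-2}/16$, that is, $2\Delta\sqrt{\rho_t}\le1/2$.

The polynomial

$$\prod_{i\le t}(1+zx_i)=(1-z^2)^{(t-|W_t|)/2}\,\big(1+z\operatorname{sign}W_t\big)^{|W_t|}$$

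has modulus at most $e^{3/2}<5$ on the complex disc $|z|\le\rho_t^{-1/2}$. By Cauchy's estimate, its coefficient of degree $d$ has modulus at most $5\rho_t^{d/2}$. Since moments up to order three agree, for $t\le\sigma$ we get

$$M_t^\pm\le5,\qquad |M_t^+-M_t^-|\le10\sum_{d\ge4}(2\Delta\sqrt{\rho_t})^d\le320\,\Delta^4\rho_t^2.$$

On $\{\tau<\sigma\}$, use the second bound. On $\{\tau\ge\sigma\}$, bound $(M_\tau^+-M_\tau^-)_+$ by $M_\tau^+$, and replace its expectation on this event by that of $M_\sigma^+$ using optional stopping. This gives

$$\Delta^{-2}\mathrm{TV}_\Delta(\tau)\le\mathbb E_\circ\Big[320\Delta^2\rho_\tau^2\,\mathbf 1_{48\Delta^2\rho_\tau<1}+5\Delta^{-2}\,\mathbf 1_{48\Delta^2\rho_\tau\ge1}\Big].$$

Summed over $\Delta$, each term in the bracket forms a geometric series bounded by $C\rho_\tau$. Finally, Doob's $L^2$ inequality and $\mathbb E_\circ W_\tau^2=\mathbb E_\circ\tau$ give $\mathbb E_\circ\rho_\tau\le5\,\mathbb E_\circ\tau$. ∎

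### A.4 Step 3: Removing one stage

An *$h$-player* is a randomized algorithm that makes a bounded number of adaptive coin flips. For each flip it names a pair of height $h$ and receives a sign whose mean is that pair's parameter. Since transitions are known, a planner with budget $N$ is a $1$-player with at most $N$ flips.

**Lemma 5 (Simulation).** For $h<H$, every $h$-player can be simulated by an $(h+1)$-player. In every game the two have the same output distribution, and the simulator's expected number of flips is at most $C_1/(K\Lambda)$ times that of the original. Here $C_1$ is an absolute constant.

*Proof.* The simulator draws the labels of the height-$h$ states itself. It answers with fair signs for all actions other than the labeled ones. For a labeled action at scale $\Delta$, it can obtain the type $B$ by flipping the parent's coin $2\Delta^{-2}+1\le3\Delta^{-2}$ times. It postpones doing so by a maximal coupling.

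Let $\underline M_t=\min\{M_t^+,M_t^-\}$. Given the previous signs, write $\underline M_t(x)$ and $M_t^B(x)$ for the values obtained when the next sign is $x$.

- While $B$ is unread, output each sign $x$ without reading $B$ with probability $\underline M_t(x)/(2\underline M_{t-1})$. These two probabilities sum to at most one, because $\underline M$ is a supermartingale. With the remaining probability, read $B$.
- If $B$ has been read, now or earlier, output $x$ with probability proportional to $M_t^B(x)-\underline M_t(x)$.

Condition on $B$. By induction on $t$, a given string of $t$ signs is output with $B$ unread with probability $2^{-t}\underline M_t$, and with $B$ read with probability $2^{-t}(M_t^B-\underline M_t)$. Indeed, the mass that enters the second rule at step $t$ is

$$2^{1-t}M_{t-1}^B-2^{-t}\sum_x\underline M_t(x)=2^{-t}\sum_x\big(M_t^B(x)-\underline M_t(x)\big).$$

So the signs have the correct law. Moreover, $B$ is read by a bounded stopping time $\tau$ with probability exactly $\mathrm{TV}_\Delta(\tau)$.

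Different states use disjoint blocks of their parents' flips, which we may regard as drawn in advance. Given the parameters above height $h$, the simulated states are therefore independent, as they are in the instance. This proves that the output distributions agree.

To bound the cost, fix a state $s$ of height $h$, and let $\tau_k$ count the flips requested for its action $k$. Condition on the parameters above height $h$, the original player's random seed, and the sign sequences of all other states. These are independent of the label of $s$.

Under the null label and under any label $(k,\Delta)$, the other $K-1$ sequences at $s$ are fair. Once they are fixed too, $\tau_k$ is a bounded stopping time for sequence $k$, and its stopping rule does not depend on the label. Lemma 4 bounds the expected number of parent flips spent on $s$ by

$$\frac1{2K\Lambda}\sum_k\mathbb E\sum_{\Delta\in\mathcal D_h}3\Delta^{-2}\,\mathrm{TV}_\Delta(\tau_k)\le\frac{C_1}{2K\Lambda}\,\mathbb E\Big[\sum_k\tau_k\Bigm|s\text{ null}\Big]\le\frac{C_1}{K\Lambda}\,\mathbb E\sum_k\tau_k.$$

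The last step uses that the null label has probability $1/2$. Summing over $s$ completes the proof. ∎

### A.5 Step 4: Conclusion

*Proof of Proposition 1.* Apply Lemma 5 a total of $H-1$ times. We obtain an $H$-player with the planner's output distribution. If it flips root action $k$ a total of $T_k$ times, then in the null game

$$\sum_k\mathbb E_0T_k\le N\left(\frac{C_1}{K\Lambda}\right)^{H-1}. \tag{8}$$

Let $P_0$ and $P_k$ be its output laws in the null game and in perturbed game $k$.

Suppose the planner estimates the value. By Step 1, the event $\hat V\ge v_H-1.2\varepsilon$ has probability at least $0.7$ under $P_0$ and at most $0.3$ under each $P_k$.

Suppose instead that it selects an action. Under $P_k$ it returns $k$ with probability at least $0.7$. Under $P_0$, at least $K-1$ actions each have probability at most $1/2$.

In both cases, $P_0$ and $P_k$ are at total variation distance at least $1/5$ for at least $K-1$ values of $k$. For these $k$, Pinsker's inequality and the chain rule for relative entropy give

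$$\frac2{25}\le\mathbb E_0T_k\cdot\frac12\log\frac1{1-\theta_0^2}\le\theta_0^2\,\mathbb E_0T_k.$$

Thus $\sum_k\mathbb E_0T_k\ge K/(25\theta_0^2)$. Together with (8), this proves the proposition with $C_2=576\,C_1$. ∎

*Proof of Theorem 2.* Take $\Lambda=\lfloor\log_2(1/\varepsilon)/(2H)\rfloor$, which is at least $\log_2(1/\varepsilon)/(4H)$. Since $\varepsilon\le600^{-H}$, we have $\theta_0\le24^H\varepsilon\le\sqrt\varepsilon\le2^{-H\Lambda}$. Proposition 1 applies. ∎

*Proof of Corollary 1.* The upper bound is Theorem 1 with $K=2$. For the lower bound, give each state of height $h$ a stopping action with known loss $v_h$ and a single continuing action. Every non-null label now refers to the continuing action. Step 1 is unchanged, because stopping has the same ideal value as an action with parameter zero. Step 3 holds with $1$ in place of $K$. The value-estimation argument in Step 4 applies to the single perturbed game and gives $N\ge c^H\varepsilon^{-2}\Lambda^{H-1}$, with $\Lambda$ as in Theorem 2. ∎

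*Proof of the lower bounds in Theorem 3.* Append an absorbing zero-loss state to the instance of height $H=D+1$. Discounting multiplies its root action values by $\gamma^D$. A discounted planner with accuracy $\varepsilon$ therefore solves the undiscounted instance with accuracy $\varepsilon\gamma^{-D}$. Choose

$$\Lambda=\Big\lceil\frac{2C_2}{K\gamma^2}\Big\rceil,\qquad \nu_0=\frac1{\Lambda+\log_2(24/\gamma)},\qquad D=\Big\lfloor\nu_0\log_2\frac1{10\varepsilon}\Big\rfloor.$$

Then $10\varepsilon\,(24\cdot2^\Lambda/\gamma)^D\le1$, which is the hypothesis of Proposition 1 at accuracy $\varepsilon\gamma^{-D}$. Hence

$$N_\gamma(\varepsilon)\ge\frac K{625\varepsilon^2}\left(\frac{K\Lambda\gamma^2}{C_2}\right)^D\ge\frac{K2^D}{625\varepsilon^2}\ge cK\varepsilon^{-2-\nu_0}.$$

Since $1/\nu_0\le C\big(1/(K\gamma^2)+\log(2/\gamma)\big)$, the first claim follows.

If $\gamma^2K\log K\le1/2$, put $x=1/(K\gamma^2)\ge2\log K$. Then $\log(2/\gamma)=\log2+\frac12\log K+\frac12\log x\le2x$. This gives $\nu_0\ge cK\gamma^2$ and proves the second claim. ∎
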